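# A Sharp Visit Threshold for Subgroup Recovery in Semiparametric Additive Mixed Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive mixed effect model of Bo and Zhang (2021), each of $p$ covariates divides $n$ subjects into its own latent subgroups. We determine, with the exact constant, how many visits per subject are needed to recover all $p$ partitions when the regression curves and the numbers of subgroups are unknown. The dimension may be fixed or may grow faster than any power of $n$. For curves of smoothness $r$, with $m_j$ subgroups on covariate $j$, the threshold is

$$\max\Big\{\frac{\log n}{I},\ \frac{2H}{\log(p+1)},\ \frac{H}{r\log n}\Big\},\qquad H=\sum_{j=1}^p\log m_j,$$

where $I$ is a Chernoff information. Exact recovery can therefore be possible with fewer visits than covariates. The third term is the cost of learning the curves. Above the threshold, the curves are estimated at the minimax rate of an oracle who knows the partitions.

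## 1 Introduction

Two patients may respond alike to one biomarker and differently to another. Subgroup analysis of longitudinal data should then give one partition of the subjects for each covariate. Follow-up is expensive, so it matters how many visits this requires.

One line of work seeks a single partition by clustering curves fitted subject by subject. Abraham et al. (2003) apply $k$-means to spline coefficients, and Vogt and Linton (2017) threshold distances between kernel estimates.

Covariate-specific partitions have been studied in linear models by Tang et al. (2021) and Cytrynbaum (2020). The latter obtains exact recovery for a fixed number of covariate blocks when the number of visits grows like a power of $n$. He assumes that every combination of labels is well represented, which is impossible once $\prod_jm_j>n$. Bo and Zhang (2021) treat nonparametric additive components with random effects. For fixed $p$, they state that the partitions are recovered as the smallest number of visits $n_0$ diverges. Their bound on the squared error of the curves is $O_p(J_n/n_0+J_n^{-2r})$ with $J_n$ knots, and it does not improve with $n$.

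Sharp constants are known in two neighbouring problems. Chernoff information governs the clustering error in mixture models (Dreveton et al., 2024). Thresholds of the form "entropy divided by information per observation" arise in coin weighing and pooled data (Erdős and Rényi, 1963; Scarlett and Cevher, 2017), superposition codes (Joseph and Barron, 2012) and regression with binary coefficients (Reeves et al., 2019). In these decoding problems the map from labels to mean responses is known. Here it consists of unknown functions that must be learned from unlabelled subjects.

This paper makes three contributions. First, it gives a procedure that recovers all partitions above the displayed threshold, for fixed or growing $p$, dependent covariates and arbitrary random effects. Second, it shows that every procedure fails below the threshold. To our knowledge, no sharp threshold was known for this model, and the smoothness-dependent third term has not appeared before. Third, it replaces the error bound of Bo and Zhang by the minimax rate in the total number of observations. We assume sub-Gaussian errors and independent covariate vectors across visits, which they do not assume explicitly. Our procedure uses exhaustive search, so the results concern statistical limits only.

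Section 2 presents the procedure and Section 3 the theorems, of which Theorems 3 and 4 are the main results. Section 4 evaluates the threshold in three regimes, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methods

### 2.1 The model

For $i=1,\dots,n$ and $t=1,\dots,n_i$,

$$Y_{it}=S_i^\top\beta+\sum_{j=1}^pf_{g_{ij},j}(X_{itj})+Z_{it}^\top b_i+\varepsilon_{it}.\tag{1}$$

Here $X_{it}\in[0,1]^p$, $S_i$ contains baseline covariates, and $b_i\in\mathbb R^q$ is a random effect. The labels $g_{ij}\in\{1,\dots,m_j\}$ are nonrandom and unknown. The subgroups $\Omega_{k,j}=\{i:g_{ij}=k\}$ form the partition $\Omega_j$.

Write $n_0=\min_in_i$, $N=\sum_in_i$ and $g_i=(g_{i1},\dots,g_{ip})$. For a label vector $g$, put $F_g(x)=\sum_jf_{g_j,j}(x_j)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_2$ is the Lebesgue $L_2$ norm. For $r\ge1$, let $\mathcal H(B)$ be the set of functions on $[0,1]$ with integral zero and $r$-Hölder norm at most $B$. These functions are bounded by $B$ and $B$-Lipschitz. For $\delta\le1$, there is a sup-norm $\delta$-net $\mathcal N(\delta)\subset\mathcal H(B)$ with $\log|\mathcal N(\delta)|\le C\delta^{-1/r}$ (Kolmogorov and Tikhomirov, 1959).

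Each step below uses a specified set of visits. For these visits, $\mathbf Y_i$ is the response vector, $h(\mathbf X_i)=(h(X_{it}))_t$, and $Q_i$ is the orthogonal projection whose kernel is the column space of $(\mathbf 1,\mathbf Z_i)$. This projection removes the baseline term, the random effect and any centring constants.

### 2.2 Subgroup identification algorithm

The inputs are $r$, $B$, an upper bound $m$ on the $m_j$, and a lower bound $\Delta$ on the distance between subgroup curves. Call $p$ *small* if $p\le\exp(\sqrt{\log n})$, and *large* otherwise. Put

$$\rho=\min\{p+1,n^{2r}\},\qquad \bar T=\min\{n_0,\lceil p+\log^2n\rceil\}.$$

Let $T_2=0$ for small $p$, let $T_2=\lceil\bar T/\log\rho\rceil$ for large $p$, and set $T=\bar T-T_2$.

#### 2.2.1 Initial estimates

This step uses the first $T$ visits. Set

$$\delta=\max\{(pT)^{-1},(n^{-1}\log^2n)^r\},\qquad\kappa=(1+p\delta^2)\log T.$$

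A *candidate* $u$ has, for each $j$, a number $m_j(u)\in\{1,\dots,m\}$ of curves $u_{kj}\in\mathcal N(\delta)$ at mutual $L_2$ distance at least $\Delta/2$. Write $H(u)=\sum_j\log m_j(u)$ and $U_g(x)=\sum_ju_{g_j,j}(x_j)$.

Split the subjects at random into two halves. On one half $\mathcal A$, choose a candidate $\hat u$ minimizing

$$\sum_{i\in\mathcal A}\Big[\min_g|Q_i\{\mathbf Y_i-U_g(\mathbf X_i)\}|^2+\kappa H(u)\Big].\tag{2}$$

This is a minimum complexity criterion in the spirit of Barron and Cover (1991). For each $i\notin\mathcal A$, let $\hat F_i=\sum_j\hat F_{ij}$ be the function $\hat U_g$ minimizing $|Q_i\{\mathbf Y_i-\hat U_g(\mathbf X_i)\}|$. Then exchange the halves.

#### 2.2.2 Correction of the individual curves

For small $p$, put $\check F_{ij}=\hat F_{ij}$. For large $p$, some initial components may still be wrong, and we make a one-step correction of the kind used by Zhang and Zhang (2014).

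Let $J=\lceil\log n\rceil$ and $\phi(x)=(\sqrt2\cos\pi lx)_{l=1}^J$. Stack $\phi(x_1),\dots,\phi(x_p)$ into $\Phi(x)$. Form the sample covariance of $\Phi(X_{11}),\dots,\Phi(X_{n1})$. Following Bickel and Levina (2008), obtain $\hat\Sigma$ by setting to zero each $J\times J$ block with operator norm below $n^{-1/4}$.

Now use visits $T+1,\dots,\bar T$, and let $\boldsymbol\Phi_i$ have rows $\Phi(X_{it})^\top$. Using a generalized inverse if necessary, compute

$$\hat w_i=T_2^{-1}\boldsymbol\Phi_i^\top Q_i\{\mathbf Y_i-\hat F_i(\mathbf X_i)\},\qquad\hat\theta_i=\hat\Sigma^{-1}\hat w_i,\qquad\check F_{ij}=\hat F_{ij}+\phi^\top\hat\theta_{ij}.$$

#### 2.2.3 Determining the subgroups and their number

For each $j$, join subjects $i$ and $i'$ if $\|\check F_{ij}-\check F_{i'j}\|_2\le\Delta/2$. The connected components form $\hat\Omega_j$, and their number is $\hat m_j$.

Let $\hat g_i$ be the resulting labels, and put

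$$\delta_N=\max\{N^{-r/(2r+1)},(p/N)^r\}.$$

The final estimator $\hat f$ minimizes $\sum_i|Q_i\{\mathbf Y_i-U_{\hat g_i}(\mathbf X_i)\}|^2$ over $u_{kj}\in\mathcal N(\delta_N)$, using all visits. The oracle estimator $\tilde f$ is defined in the same way from the true labels.

## 3 Asymptotic properties

Limits are taken as $n\to\infty$. The dimension, visit numbers, curves, partitions and distributions may depend on $n$. The constants $r,B,\Delta,m,h_0,\pi_0,a,d_0,\sigma,q$ do not.

**(A1)** $f_{kj}\in\mathcal H(B)$, and $\|f_{kj}-f_{lj}\|_2\ge\Delta>0$ for $k\ne l$. Also $1\le m_j\le m$ and $H=\sum_j\log m_j\ge h_0p$, where $h_0>0$.

**(A2)** Every subgroup has at least $\pi_0n$ subjects, where $0<\pi_0<1/m$.

**(A3)** The $X_{it}$ are independent copies of a vector $X$. In some ordering of its coordinates, which need not be known, $X$ has density $\prod_j\mu_j(x_j\mid x_{j-d_0},\dots,x_{j-1})$. The conditional densities satisfy $0<a\le\mu_j\le1/a$.

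**(A4)** The error vectors $\boldsymbol\varepsilon_i$ are independent of each other and of the $X_{it}$, and $E\exp(v^\top\boldsymbol\varepsilon_i)\le\exp(\sigma^2|v|^2/2)$ for all $v$. The array $(Z_{it})$ is independent of the array $(X_{it},\varepsilon_{it})$.

**(A5)** $\log p\le n^{o(1)}$.

**(A6)** Every subgroup contributes at least $\pi_0N$ observations.

For fixed $p$, (A3) allows any joint density bounded away from zero and infinity. For growing $p$, it allows independent covariates, independent blocks of bounded size and Markov dependence. Errors may be serially correlated. Nothing is assumed about $b_i$ or about how the $p$ partitions overlap.

Define

$$I=\min_{g\ne g'}\ \inf_{z\in\mathbb R}\ -\log E\exp\Big[-\frac{\{F_g(X)-F_{g'}(X)-z\}^2}{8\sigma^2}\Big]$$

and

$$T^*=\max\Big\{\frac{\log n}{I},\frac{2H}{\log(p+1)},\frac{H}{r\log n}\Big\}=\max\Big\{\frac{\log n}I,\frac{2H}{\log\rho}\Big\}.$$

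The lower bounds use the *Gaussian submodel*. In it, $\beta=0$ and $Z_{it}=1$, and the $b_i\sim N(0,\sigma_b^2)$ and $\varepsilon_{it}\sim N(0,\sigma^2)$ are independent of each other and of the covariates, with $\sigma_b>0$ fixed. Given $f^0$ satisfying (A1) with $B/2$ in place of $B$, put

$$\mathcal P(f^0)=\{f:\ f_{kj}=f^0_{kj}+v_j,\ v_j\in\mathcal H(B/2)\}.$$

All members of $\mathcal P(f^0)$ satisfy (A1) and have the same $H$, $I$ and $T^*$.

**Theorem 1.** *Assume (A1), (A3), (A4), (A6), $n_0\ge q+2$ and $p\le N$. Then*

$$\frac1p\sum_{j,k}\|\tilde f_{kj}-f_{kj}\|_2^2=O_p\big\{N^{-2r/(2r+1)}+(p/N)^{2r}\big\}.\tag{3}$$

*There is $c>0$ such that, in the Gaussian submodel with known partitions, every estimator has loss at least $c\delta_N^2$ with probability at least $c$ for some $f\in\mathcal P(f^0)$.*

**Remark 1.** The first term is the classical additive rate (Stone, 1985). Ferrere et al. (2026) study additive regression in growing dimension under dependent designs and growth conditions on $p$. The second term takes over when $p>N^{2r/(2r+1)}$.

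**Theorem 2.** *Assume (A1)–(A6) and $n_0\ge(1+\epsilon)T^*$ for a fixed $\epsilon>0$. Then (3) holds for $\hat f$, after relabelling the subgroups.*

**Remark 2.** For fixed $p$, the bound of Bo and Zhang (2021, Theorem 2) is at best $n_0^{-2r/(2r+1)}$. Theorem 2 gives $N^{-2r/(2r+1)}$ with only logarithmically many visits.

**Theorem 3.** *Assume (A1)–(A5) and $n_0\ge(1+\epsilon)T^*$ for a fixed $\epsilon>0$. Then*

$$P(\hat m_j=m_j\text{ and }\hat\Omega_j=\Omega_j\text{ for all }j\le p)\to1.$$

**Theorem 4.** *Consider the Gaussian submodel under (A3) and (A5), with any $f^0$ as above. If $\max_in_i\le(1-\epsilon)T^*$ for a fixed $\epsilon\in(0,1)$, then*

$$\sup_{\hat\Omega}\ \inf_{f\in\mathcal P(f^0),\ \Omega\text{ satisfying (A2)}}P(\hat\Omega_j=\Omega_j\text{ for all }j\le p)\to0.$$

*The supremum is over all procedures, including those that know $f^0$, $\sigma$, $\sigma_b$ and the law of $X$.*

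**Remark 3.** The first term of $T^*$ prevents any of the $n$ subjects from being confused with a nearby label vector. The infimum over $z$ in $I$ reflects the random intercept. The second term arises because a label vector contains $H$ nats, while a visit conveys about $\frac12\log p$. The third arises because each curve can only be learned to accuracy about $n^{-r}$, which caps the signal-to-noise ratio at $n^{2r}$.

Theorem 4 also shows that the condition $n_0\to\infty$ in Bo and Zhang (2021, Theorem 3) must be supplemented by a growth condition relative to $n$.

## 4 Examples

**Case I.** If $p=o(\log n\log\log n)$, then $T^*=I^{-1}\log n$ for large $n$. This covers every fixed $p$.

**Case II.** If all $m_j=2$ and $\log n\log\log n\ll p\le n^{2r}$, then $T^*\sim2p/\log_2p$. Each subject has $o(p)$ visits, too few to fit even an unrestricted linear regression. The threshold does not depend on the noise level or the shapes of the curves.

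**Case III.** If all $m_j=2$ and $p=n^\nu$ with $\nu>2r$, then $T^*\sim\frac{\nu}{2r}\cdot\frac{2p}{\log_2p}$. With known curves, $2p/\log_2p$ would remain the threshold (Remark 4). Not knowing them multiplies the required follow-up by $\nu/(2r)$.

## 5 Discussion

The threshold $T^*$ separates success from failure for fixed and growing dimension, and unknown curves raise it only once $p$ exceeds $n^{2r}$. The main limitation is computational: we do not know whether a polynomial-time method attains $T^*$ in Cases II and III, and we report no numerical experiments. Adaptation to $r$, vanishing separation, heavy-tailed errors and the sparse case $H=o(p)$ are also left open.

## Appendix

Positive constants $c,C$ may change from line to line and do not depend on $n$. We condition on $(Z_{it})$ and number the coordinates as in (A3). An *additive function* is $h(x)=\sum_jh_j(x_j)$ with bounded components of integral zero, so that $\|h\|_2^2=\sum_j\|h_j\|_2^2$. Put

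$$\psi_h(\lambda)=\sup_zE\exp[-\lambda\{h(X)-z\}^2].$$

**Lemma 1.** *Under (A3), there is $\vartheta<1$ such that the following hold for all $v,w\in L_2[0,1]$ and all additive $h$.*

*(a) $|\mathrm{Cov}\{w(X_j),v(X_l)\}|\le C\vartheta^{|j-l|}\|w\|_2\|v\|_2$, and $c\|h\|_2^2\le\mathrm{Var}\,h(X)\le C\|h\|_2^2$.*

*(b) $h(X)-Eh(X)$ is sub-Gaussian with variance proxy $C\sum_j\|h_j\|_\infty^2$.*

*(c) If $\max_j\|h_j\|_\infty\le2B$ and $0<\lambda\le1/(8\sigma^2)$, then $\psi_h(\lambda)\le(1+c\lambda\|h\|_2^2)^{-1/2}$.*

*Proof.* Marginal densities lie in $[a,1/a]$. Given the preceding coordinates, the next $d_0$ have joint density at least $a^{d_0}$. Doeblin's coupling therefore shows that, for $l>j$, the conditional law of the coordinates on which $\mu_l$ is conditioned, given $X_1,\dots,X_j$, is within $C\vartheta^{l-j}$ of their unconditional law in total variation. Since $\mu_l\le1/a$,

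$$|E\{v(X_l)\mid X_1,\dots,X_j\}-Ev(X_l)|\le C\vartheta^{l-j}\|v\|_2.$$

This gives both upper bounds in (a). It also bounds the $j$th increment of the Doob martingale of $h(X)$ by $C\sum_{l\ge j}\vartheta^{l-j}\|h_l\|_\infty$. The squares of these bounds sum to at most $C\sum_l\|h_l\|_\infty^2$, so Azuma's inequality gives (b).

For the remaining claims, suppose $\max_j\|h_j\|_\infty\le2B$. Some residue class modulo $d_0+1$ carries a fraction at least $1/(d_0+1)$ of $\|h\|_2^2$. Given all other coordinates, those in this class are independent, with densities at least $a^{2d_0+2}$. Let $W,W'$ be independent with such a density. For $|y|\le y_0=1/(2B)$, the inequality $1-\cos x\ge x^2/3$ on $[-2,2]$ gives

$$1-|Ee^{\mathrm iyh_j(W)}|^2=E\big[1-\cos\big(y\{h_j(W)-h_j(W')\}\big)\big]\ge cy^2\|h_j\|_2^2.$$

The characteristic function $\varphi$ of $h(X)$ thus satisfies $|\varphi(y)|\le\exp(-cy^2\|h\|_2^2)$ for $|y|\le y_0$. Letting $y\to0$ proves the variance lower bound, which extends to all $h$ by scaling.

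Put $x=\lambda\|h\|_2^2$ and let $\xi\sim N(0,1)$. Using the bound on $\varphi$ when $|\xi|\le2\sigma y_0$,

$$\psi_h(\lambda)\le E|\varphi(\sqrt{2\lambda}\,\xi)|\le1-c\min(x,1).$$

By the inequality of Esseen (1968), $h(X)$ lies in any interval of length $1/y_0$ with probability at most $Cy_0^{-1}\int_{-y_0}^{y_0}|\varphi|\le C/\|h\|_2$. Summing over such intervals gives $\psi_h(\lambda)\le Cx^{-1/2}$. The first bound for bounded $x$ and the second for large $x$ prove (c). ∎

Lemma 1(c) gives $I\ge c$. Changing a single label and taking $z=0$ gives $I\le B^2/(2\sigma^2)$.

**Lemma 2.** *Suppose $Q_i$ is formed from $k\ge q+2$ visits. For additive $h$ and $\lambda>0$,*

$$Ee^{-\lambda|Q_ih(\mathbf X_i)|^2}\le\min\Big\{k^{(q+1)/2}\psi_h(\lambda)^{k-q-1},\ \ \psi_h\big(\tfrac{\lambda}{q+2}\big)^{k/(2q+4)}\Big\}.$$

*Proof.* Let the $\nu\le q+1$ columns of $W$ be an orthonormal basis of $\ker Q_i$, and write $\mathbf h=h(\mathbf X_i)$. Then

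$$e^{-\lambda|Q_i\mathbf h|^2}=(\lambda/\pi)^{\nu/2}\int_{\mathbb R^\nu}e^{-\lambda|\mathbf h-Wy|^2}dy.$$

The expectation of the integrand factorizes over visits. By the Cauchy–Binet formula, some $\nu$ rows of $W$ have determinant at least $k^{-\nu/2}$ in absolute value. Bound the other $k-\nu$ factors by $\psi_h(\lambda)$ and integrate these $\nu$ factors. This gives the first bound.

For the second, take $\lfloor k/(q+2)\rfloor\ge k/(2q+4)$ disjoint sets of $q+2$ visits. Each supports a unit vector $w$ in the range of $Q_i$. Then $|Q_i\mathbf h|^2\ge\sum_w(w^\top\mathbf h)^2$, and the summands are independent. Each $w$ has an entry with square at least $1/(q+2)$. Conditioning on the other visits gives $Ee^{-\lambda(w^\top\mathbf h)^2}\le\psi_h(\lambda/(q+2))$. ∎

Define

$$G_i(h)=|Q_ih(\mathbf X_i)|^2+2\boldsymbol\varepsilon_i^\top Q_ih(\mathbf X_i),$$

so that $|Q_i\{\mathbf Y_i-U(\mathbf X_i)\}|^2=G_i(F_{g_i}-U)+|Q_i\boldsymbol\varepsilon_i|^2$. For $\tau\ge1$ and $s=1/(4\sigma^2\tau)$, (A4) gives

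$$Ee^{-sG_i(h)}\le E\exp\{-|Q_ih(\mathbf X_i)|^2/(8\sigma^2\tau)\}.\tag{4}$$

Suppose that $N'$ visits are used in total, and that nonrandom additive functions $h^{(i)}$ satisfy $\|h^{(i)}\|_2^2\le x$. Since $Q_i\mathbf 1=0$, Lemma 1(a) bounds both the mean of the quadratic part of $\sum_iG_i(h^{(i)})$ and the second moment of its linear part by $CN'x$. Hence

$$\sum_iG_i(h^{(i)})=O_p(N'x+1).\tag{5}$$

In Lemmas 3 and 4 and the proof of Theorem 3, we assume the hypotheses of that theorem. By passing to subsequences, we may suppose that $p$ is always small or always large, and that it is bounded or tends to infinity. Since $T^*=o(p+\log^2n)$ and $T\sim\bar T$, eventually

$$T\ge(1+\epsilon/2)T^*\ge c\max\{\log n,\ p/\log\rho\}.\tag{6}$$

In particular, $p\le CT\log T$. For large $p$, we also have $T\le2p$ and, by (A5), $\log(np)=\rho^{o(1)}$.

Fix $\gamma\in(0,1/4)$ with $(1-\gamma)(1+\epsilon/2)>1$, and set

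$$\tau_0=(p+1)\rho^{\gamma-1}\ge\rho^\gamma,\qquad R=\begin{cases}p\rho^{-1/2},&p\to\infty,\\ \infty,&p\text{ bounded}.\end{cases}$$

Let $\mathcal U$ be the set of candidates with $H(u)\le H+T$. For a subject $i$ and a candidate $u$, write $d_g=\|F_{g_i}-U_g\|_2$ and $e_i=\min_gd_g$. Using the first $T$ visits, put $L_i(u)=\min_gG_i(F_{g_i}-U_g)$.

The next lemma groups label vectors by distance, as in the analysis of least squares decoding by Joseph and Barron (2012).

**Lemma 3.** *There is $\omega_n\to\infty$ such that the following hold for large $n$, uniformly over $i$, $u\in\mathcal U$ and $1\le\tau\le\tau_0$, with $s=1/(4\sigma^2\tau)$.*

*(a) At most $e^{o(T)}$ vectors $g$ have $d_g^2\le R$.*

*(b) $\sum_{g:\,d_g^2>R}Ee^{-sG_i(F_{g_i}-U_g)}\le e^{-\omega_nT}$.*

*(c) $Ee^{-sL_i(u)}\le e^{o(T)}(1+ce_i^2/\tau)^{-cT}+e^{-\omega_nT}$.*

*(d) If $\tau=1$, then $Ee^{-sL_i(u)}\le2\exp\{-cT\min(e_i^2,1)\}$.*

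*Proof.* Let $g^\circ$ minimize $d_g$, so that it selects a nearest candidate curve on each covariate. By separation, each coordinate where $g\ne g^\circ$ contributes at least $\Delta^2/16$ to $d_g^2$.

Parts (a) and (b) are trivial for bounded $p$, so let $p\to\infty$. For $R\le x\le cp$,

$$\#\{g:d_g^2\le x\}\le\sum_{l\le16x/\Delta^2}\binom plm^l\le\exp\{Cx\log(p/x)\}.$$

At $x=R$, the exponent is $O(p\rho^{-1/2}\log\rho)=o(T)$ by (6). This proves (a).

Since $T\log\rho\ge2h_0p$, we can fix $\eta>0$ so small that the count at $x=\eta p$ is at most $\rho^{T/16}$. Now use (4), the first bound of Lemma 2 and Lemma 1(c).

- If $R<d_g^2\le\eta p$, then $d_g^2/\tau\ge\rho^{1/4}/2$. Each such term in (b) is at most $\rho^{-(1/8-o(1))T}$.
- If $d_g^2>\eta p$, the term is at most $\rho^{-(1-\gamma-o(1))T/2}$. There are at most $e^{H+T}\le\rho^{\{1/(2+\epsilon)+o(1)\}T}$ such terms.

By the choice of $\gamma$, the total is at most $\rho^{-cT}$. This proves (b).

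For (c), bound $e^{-sL_i(u)}$ by $\sum_ge^{-sG_i(F_{g_i}-U_g)}$. By the second bound of Lemma 2, each term has mean at most $(1+cd_g^2/\tau)^{-cT}$. Apply (a) and (b). For (d), treat $g^\circ$ separately. Every other $g$ has $d_g\ge\Delta/4$, so together they contribute at most $e^{-cT}$. ∎

For a candidate $u$, put

$$D^2(u)=\sum_j\sum_{k\le m_j}\min_l\|f_{kj}-u_{lj}\|_2^2.$$

**Lemma 4.** *With probability tending to one, $\hat u\in\mathcal U$ and $D^2(\hat u)\le\tau_0$. If $p$ is small, then also $D^2(\hat u)\le T^{-3/4}$ and $m_j(\hat u)=m_j$ for all $j$.*

*Proof.* By Hoeffding's inequality for sampling without replacement and (A5), we may condition on a split in which each subgroup has at least $\pi_0n/4$ members in each half. For any candidate, $e_i^2\le D^2(u)$ and $\sum_{\mathcal A}e_i^2\ge\pi_0nD^2(u)/4$. Therefore

$$\#\{i\in\mathcal A:e_i^2\ge\pi_0D^2(u)/8\}\ge\pi_0n/8.\tag{7}$$

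If two true curves on covariate $j$ share a nearest candidate curve, that covariate contributes at least $\Delta^2/2$ to $D^2(u)$. This must happen when $m_j(u)<m_j$. Hence

$$H-H(u)\le CD^2(u),\qquad D^2(u)<\Delta^2/2\ \Longrightarrow\ m_j(u)\ge m_j\text{ for all }j.\tag{8}$$

For large $n$, rounding the true curves to $\mathcal N(\delta)$ gives a candidate $u^\circ$ with $H(u^\circ)=H$. By (5), $\sum_{\mathcal A}L_i(u^\circ)\le O_p(nTp\delta^2+1)$. Compare $\hat u$ with $u^\circ$ in (2). Since $L_i\ge-|\boldsymbol\varepsilon_i|^2$, we get $H(\hat u)-H\le O_p(T/\log T)$. Thus, with probability tending to one, $\hat u$ lies in $\mathcal U$ and satisfies

$$\sum_{\mathcal A}L_i(u)\le\zeta+|\mathcal A|\kappa\{H-H(u)\},\qquad\zeta=(nTp\delta^2+1)\log T.$$

A fixed $u\in\mathcal U$ satisfies this inequality with probability

$$P_u\le\exp\big[s\zeta+s|\mathcal A|\kappa\{H-H(u)\}\big]\prod_{\mathcal A}Ee^{-sL_i(u)}.\tag{9}$$

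We record the sizes of these terms.

- For large $p$, we have $\kappa\le(2+pn^{-2r}\log^{4r}n)\log T\le\tau_0\rho^{-\gamma+o(1)}$.
- For small $p$, eventually $\delta=1/(pT)$ and $\tau_0=(p+1)^\gamma$. Then $\zeta=o(n)$, $\log T\le\kappa\le2\log T$ and $\log|\mathcal U|=o(n)$.

In both cases, (6) gives

$$\zeta/\tau_0=o(nT),\qquad\kappa p/\tau_0=o(T),\qquad\log|\mathcal U|\le Cpn/\log^2n=o(nT).$$

First take $\tau=\tau_0$. The exponential factor in (9) is at most $e^{o(nT)}$. If $D^2(u)>\tau_0$, then (7) and Lemma 3(c) bound the product by $e^{-cnT}$. A union bound proves the first assertion.

For small $p$, take $\tau=1$ next. By (7), (9) and Lemma 3(d),

$$\log P_u\le n-cnT\min\{D^2(u),1\}+s|\mathcal A|\kappa\{H-H(u)\}.$$

Suppose $T^{-3/4}<D^2(u)\le\tau_0$. By (8), the last term is at most $Cn\tau_0\min\{D^2(u),1\}\log T$. Since $\tau_0\log T=o(T)$, we get $\log P_u\le-cnT^{1/4}$.

Suppose instead that $D^2(u)\le T^{-3/4}$ and some $m_j(u)\ne m_j$. Then (8) gives $H(u)-H\ge\log\{m/(m-1)\}$, so $\log P_u\le-cn\log T$. A union bound over $e^{o(n)}$ candidates excludes both cases. ∎

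### Proof of Theorem 1

*Upper bound.* Put $\tau=1+p\delta_N^2$, $s=1/(4\sigma^2\tau)$ and $x=p\delta_N^2/\tau\in(0,1)$. The definition of $\delta_N$ gives

$$1\le p\delta_N^{-1/r}\le N\min(1,p\delta_N^2)\le2Nx.$$

The oracle therefore searches at most $e^{CNx}$ arrays $u$. By (5), the rounded true curves have $s\sum_iG_i=O_p(Nx)$.

Fix $u$. Put $d^2=\sum_{j,k}\|u_{kj}-f_{kj}\|_2^2$ and $d_i=\|F_{g_i}-U_{g_i}\|_2\le d$. By (A6), $\sum_in_id_i^2\ge\pi_0Nd^2$. Using (4), the second bound of Lemma 2, Lemma 1(c) and concavity of the logarithm,

$$\log Ee^{-s\sum_iG_i(F_{g_i}-U_{g_i})}\le-c\sum_in_i\log(1+cd_i^2/\tau)\le-cN\log(1+cd^2/\tau).$$

If $d^2\ge wp\delta_N^2$, concavity bounds this by $-cNx\log(1+cw)$. Hence the probability that some such $u$ has $s\sum_iG_i\le MNx$ is at most $\exp[Nx\{C+M-c\log(1+cw)\}]$. Taking $M$ and then $w$ large proves (3).

*Lower bound.* Let $\chi$ be smooth and compactly supported in $(0,1)$, with $\int\chi=0$ and $\int\chi^2=1$. Define

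$$v_j(x)=\alpha\sum_{l=1}^K\xi_{jl}\,\chi(Kx-l+1),\qquad A_{it}=\big(\chi(KX_{itj}-l+1)\big)_{j,l}\in\mathbb R^{pK}.\tag{10}$$

Then $\sum_jv_j(X_{itj})=\alpha A_{it}^\top\xi$ and $|A_{it}|^2\le Cp$. The Hölder norm of $v_j$ is at most $C\alpha K^r\max_l|\xi_{jl}|$.

Take $K=\lceil\min\{2N/p,N^{1/(2r+1)}\}\rceil$ and $\alpha=cK^{-r}$. Give the $\xi_{jl}$ independent priors with density $\cos^2(\pi\xi/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Given the covariates and the $b_i$, the information matrix of the data is $M=\alpha^2\sigma^{-2}\sum A_{it}A_{it}^\top$. It has rank at most $N$ and trace at most $C\alpha^2Np$. Either $N\le pK/2$ or $\alpha^2N\le CK$. In both cases, at least half of its eigenvalues are at most a constant.

The inequality of Van Trees (1968) bounds the conditional Bayes risk for $\xi$ below by $\mathrm{tr}\{(M+\pi^2\mathrm{Id})^{-1}\}\ge cpK$. Given any curve estimator $\bar f$, project $\bar f_{1j}-f^0_{1j}$ onto the bumps and clip the resulting $\hat\xi_{jl}$ to $[-1,1]$. Since $|\hat\xi-\xi|^2\le4pK$, we have $|\hat\xi-\xi|^2\ge cpK$ with probability at least $c$. On that event, the loss is at least $\alpha^2|\hat\xi-\xi|^2/(pK)\ge c\delta_N^2$. ∎

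### Proof of Theorem 2

For large $n$, the condition $n_0\ge T^*$ implies $n_0\ge q+2$ and $p\le N$. By Theorem 3, proved next, $\hat f$ minimizes the oracle criterion with probability tending to one. The proof of Theorem 1 applies to every such minimizer. ∎

### Proof of Theorem 3

It suffices to prove that $\max_{i,j}\|\check F_{ij}-f_{g_{ij},j}\|_2\to0$ in probability. Once this maximum is below $\Delta/4$, the linking rule is exact.

Condition on a value of $\hat u$ satisfying Lemma 4, and fix $i\notin\mathcal A$. The covariates and errors of this subject are independent of $\hat u$. Let $h^\circ=F_{g_i}-\hat U_{g^\circ}$, where $g^\circ$ minimizes $d_g$. Then $\|h^\circ\|_2^2\le D^2(\hat u)$.

Every $v\in\mathcal H(2B)$ is bounded and Lipschitz, so $\|v\|_\infty^3\le C\|v\|_2^2$. By Hölder's inequality and Lemma 1(b), if $h$ has components in $\mathcal H(2B)$, then

$$h(X)-Eh(X)\text{ is sub-Gaussian with variance proxy }Cp^{1/3}\|h\|_2^{4/3}.\tag{11}$$

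**Small $p$.** The map from true curves to nearest curves of $\hat u$ is a bijection on each covariate. Relabel so that $\|F_g-\hat U_g\|_2^2\le T^{-3/4}$ for every $g$. Then $g^\circ=g_i$.

For $h^\circ$, the proxy in (11) is $O(p^{1/3}T^{-1/2})=o(1)$. Thus, for every fixed $M>0$,

$$Ee^{MG_i(h^\circ)}\le\Big(E\exp\big[(M+2M^2\sigma^2)\{h^\circ(X)-Eh^\circ(X)\}^2\big]\Big)^T=e^{o(T)}.$$

As $T\ge c\log n$, it follows that $P\{G_i(h^\circ)>\eta T\}=o(1/n)$ for every fixed $\eta>0$.

For $g\ne g_i$, the function $h=F_{g_i}-\hat U_g$ differs from $F_{g_i}-F_g$ by a term of variance $o(1)$, uniformly in $g$. The map $y\mapsto e^{-y^2/(8\sigma^2)}$ is Lipschitz and $I$ is bounded, so

$$\psi_h(1/(8\sigma^2))\le e^{-I}+o(1)=e^{-I+o(1)}.$$

Use (4) with $\tau=1$, the first bound of Lemma 2, and Lemma 3(a),(b). They give

$$P\Big\{\min_{g\ne g_i}G_i(F_{g_i}-\hat U_g)\le\eta T\Big\}\le e^{\eta T/(4\sigma^2)}\big(e^{-TI+o(T)}+e^{-\omega_nT}\big).\tag{12}$$

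Since $TI\ge(1+\epsilon/2)\log n$ and $I\ge c$, this is $o(1/n)$ for small enough $\eta$. A union bound shows that $\hat F_i=\hat U_{g_i}$ for all $i\notin\mathcal A$, with probability tending to one. The same argument applies to the other half.

**Large $p$: the initial fit.** Put $\ell=\log(np)=\rho^{o(1)}$ and $W_t=\{h^\circ(X_{it})-Eh^\circ(X)\}^2$. By Lemma 1(a), $EW_t\le C\tau_0$. By Lemma 1(b), $\max_{t\le T}W_t\le M:=Cp\ell$ with probability $1-o(1/n)$. Since $e^y\le1+2y$ on $[0,1]$,

$$P\Big\{\sum_t\min(W_t,M)>2T\,EW_1+2M\log n\Big\}\le n^{-2}.$$

Here $M\log n=o(T\tau_0)$ by (6). So $|Q_ih^\circ(\mathbf X_i)|^2\le CT\tau_0$, and by (A4) also $G_i(h^\circ)\le CT\tau_0$, with probability $1-o(1/n)$.

By Lemma 3(b) with $\tau=\tau_0$, the probability that some $g$ with $d_g^2>R$ has $G_i(F_{g_i}-\hat U_g)\le CT\tau_0$ is at most $e^{CT-\omega_nT}=o(1/n)$. Hence, with probability tending to one,

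$$\|F_{g_i}-\hat F_i\|_2^2\le p\rho^{-1/2}\quad\text{for all }i\le n.\tag{13}$$

**Large $p$: the correction.** For block vectors and matrices, write $|v|_*=\max_j|v_j|$ and $\|A\|_*=\max_j\sum_l\|A_{jl}\|_{\rm op}$. Let $\Sigma=\mathrm{Cov}\,\Phi(X)$. Lemma 1(a) gives $\Sigma\succeq c\,\mathrm{Id}$ and $\|\Sigma_{jl}\|_{\rm op}\le C\vartheta^{|j-l|}$.

We bound $\Sigma^{-1}$ by the argument of Combes and Thomas (1973). Fix $l$, and let $W$ multiply block $j$ by $e^{\eta|j-l|}$. For a small constant $\eta>0$,

$$\|W\Sigma W^{-1}-\Sigma\|_{\rm op}\le C\sum_{k\ge1}\vartheta^k(e^{\eta k}-1)\le c/2.$$

Thus $\|W\Sigma^{-1}W^{-1}\|_{\rm op}\le2/c$. It follows that $\|(\Sigma^{-1})_{jl}\|_{\rm op}\le Ce^{-\eta|j-l|}$ and $\|\Sigma^{-1}\|_*\le C$.

By Hoeffding's inequality, with probability tending to one every sample covariance block is within $CJ\sqrt{\ell/n}\le n^{-1/4}/2$ of its target. After thresholding,

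$$\|\hat\Sigma_{jl}-\Sigma_{jl}\|_{\rm op}\le\min\{2n^{-1/4},\|\Sigma_{jl}\|_{\rm op}\}.$$

So $\|\hat\Sigma-\Sigma\|_*=o_p(1)$, and with probability tending to one $\hat\Sigma$ is invertible with $\|\hat\Sigma^{-1}\|_*\le C$.

Let $h=F_{g_i}-\hat F_i$. This function is independent of the covariates at the reserved visits. When it satisfies the bound in (13), its proxy in (11) is at most $V^2=Cp\rho^{-1/3}$.

Take one coordinate $v$ of $\Phi$. Let $\bar{\mathbf v}$ and $\bar{\mathbf h}$ hold the values of $v-Ev(X)$ and $h-Eh(X)$ at the reserved visits. Let $a_1,\dots,a_\nu$ be an orthonormal basis of $\ker Q_i$. The corresponding coordinate of $T_2\hat w_i$ equals

$$\bar{\mathbf v}^\top\bar{\mathbf h}-\sum_{k\le\nu}(a_k^\top\bar{\mathbf v})(a_k^\top\bar{\mathbf h})+\bar{\mathbf v}^\top Q_i\boldsymbol\varepsilon_i.$$

Since $v$ is bounded, sub-Gaussian tail bounds show that the three terms are

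$$T_2\,\mathrm{Cov}\{v(X),h(X)\}+O(V\sqrt{T_2\ell}),\qquad O(V\ell),\qquad O(\sqrt{T_2\ell}),$$

except with probability $(np)^{-3}$. The first two bounds are conditional on $h$. The third does not involve $h$ and is unconditional, so serial dependence of the errors causes no difficulty. As $T_2\ge cp/\log^2\rho$, a union bound gives, with probability tending to one,

$$|\hat w_i-\mathrm{Cov}\{\Phi(X),h(X)\}|_*\le\rho^{-1/6+o(1)}\quad\text{for all }i.$$

Let $\theta_{ij}$ hold the first $J$ cosine coefficients of $h_j$. Then $|\theta_{ij}|\le2B$, and $\|h_j-\phi^\top\theta_{ij}\|_2\le C/J$ because $h_j$ is Lipschitz. Lemma 1(a) gives $|\mathrm{Cov}\{\Phi(X),h(X)\}-\Sigma\theta_i|_*\le C/J$. Therefore

$$\hat\theta_i-\theta_i=\hat\Sigma^{-1}\{(\hat w_i-\Sigma\theta_i)+(\Sigma-\hat\Sigma)\theta_i\}$$

is $o_p(1)$ in $|\cdot|_*$, uniformly in $i$. Finally, $\|\check F_{ij}-f_{g_{ij},j}\|_2\le|\hat\theta_i-\theta_i|_*+C/J$. ∎

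**Remark 4.** If the curves are known, take $u=f$, $T=n_0$ and $\rho=p+1$ in Lemma 3. Its proof is unchanged, and (12) with $\eta=0$ gives exact recovery without the third term of $T^*$. The lower bounds below for the first two terms use known curves.

### Proof of Theorem 4

Extra visits can only help, so let every subject have $T=\lfloor(1-\epsilon)T^*\rfloor$ visits. Fix the labels of the first $m\lceil\pi_0n\rceil$ subjects so that (A2) holds. At least $cn$ subjects remain free, and exact recovery of the partitions determines their labels.

It suffices to construct a prior that puts mass tending to one on the allowed parameters, and under which the best success probability tends to zero. Passing to subsequences, we distinguish two cases.

**Case 1: $T^*=\log n/I$.** Take $f=f^0$. Let $g,g'$ attain $I$, and put $h=F_g-F_{g'}$. Since $I\le C$, Lemma 1(c) gives $\|h\|_2\le C$. By (A1), $g$ and $g'$ then differ in a bounded number of coordinates, so $h$ is uniformly bounded. The infimum over $z$ is attained between the minimum and maximum of $h$, so the optimal $z$ is bounded too.

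Assign $g$ or $g'$ to each free subject by an independent fair coin. Compare label $g$ and intercept $b$ with label $g'$ and intercept $b+z$. The mean vectors differ by $h(\mathbf X_i)-z\mathbf 1$. The intercept density and its shift by $z$ overlap in mass at least $c$. With $\xi\sim N(0,1)$ independent of $\mathbf X_i$, the Bayes error for one subject is thus at least

$$c\,P\Big\{\xi>\frac{|h(\mathbf X_i)-z\mathbf 1|}{2\sigma}\Big\}\ge\frac c{\sqrt T}\,E\exp\Big\{-\frac{|h(\mathbf X_i)-z\mathbf 1|^2}{8\sigma^2}\Big\}=\frac{ce^{-TI}}{\sqrt T}\ge\frac{cn^{\epsilon-1}}{\sqrt{\log n}}.$$

We used $P(\xi>y)\ge c(1+y)^{-1}e^{-y^2/2}$ for $y\ge0$. The subjects are independent, so the best probability of labelling all of them correctly is at most $\exp(-cn^\epsilon/\sqrt{\log n})\to0$.

**Case 2: $T^*=2H/\log\rho$.** Since $T^*\ge c\log n$, both $p$ and $\rho$ tend to infinity. Fix $\eta\in(0,1)$ with $(1+\eta)(1-\epsilon)<1$. Fix all labels except $g_n$, which is uniform over its $e^H$ values.

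If $\rho=p+1$, take $f=f^0$. Otherwise $\rho=n^{2r}$, and we take $v_j$ as in (10) with

$$K=\lceil n^{1+\eta/4}\rceil,\qquad\alpha=K^{-r}/\log(pK),\qquad\xi_{jl}\text{ independent }N(0,1).$$

Since $\max|\xi_{jl}|=O_p(\sqrt{\log(pK)})$, we have $f\in\mathcal P(f^0)$ with probability tending to one. By (A5), $\alpha^2=\rho^{-1-\eta/4-o(1)}$.

Let $\mathcal D$ consist of all covariates, all random effects, and the responses of subjects $1,\dots,n-1$. It is independent of $g_n$. Given $(\mathcal D,g_n)$, the vector $\mathbf Y_n$ is Gaussian, and its covariance $\Gamma$ depends only on the covariates. We claim that

$$P\{\det\Gamma\ge(p\rho^{-1-\eta})^T\}\to1.\tag{14}$$

If $\rho=p+1$, then $\Gamma=\sigma^2\mathrm{Id}$ and the claim is immediate.

Otherwise, order the observations with subject $n$ last. Let $\Pi_t$ project onto the span of the vectors $A_{it'}$ preceding $A_{nt}$. The determinant of $\Gamma$ is the product over $t$ of the variances of $Y_{nt}$ given the preceding responses. Conditioning further on $\Pi_t\xi$ and the preceding errors shows that the $t$th variance is at least

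$$\sigma^2+\alpha^2(|A_{nt}|^2-|\Pi_tA_{nt}|^2).$$

By (A3) and Lemma 1(a),

$$E|A_{nt}|^2\ge ap,\qquad\mathrm{Var}(|A_{nt}|^2)\le Cp,\qquad\mathrm{Cov}(A_{nt})\preceq(C/K)\,\mathrm{Id},\qquad|EA_{nt}|^2\le Cp/K.$$

The projection $\Pi_t$ is independent of $A_{nt}$ and has rank at most $nT\le Cnp$. Hence

$$E|\Pi_tA_{nt}|^2\le C(nT+p)/K\le Cpn^{-\eta/4}.$$

By the Chebyshev and Markov inequalities, the fraction $x$ of visits with $|A_{nt}|^2-|\Pi_tA_{nt}|^2<ap/2$ has mean at most $Cn^{-\eta/4}$. By (A5), $x\log p\to0$ in probability. Therefore

$$(\det\Gamma)^{1/T}\ge(ap\alpha^2/2)^{1-x}\sigma^{2x}\ge\{1-o_p(1)\}\,ap\alpha^2/2,$$

which proves (14).

Put $\bar y=b_n\mathbf 1+e^{-H}\sum_gF^0_g(\mathbf X_n)$, where $F_g^0$ is formed from $f^0$. This vector is determined by $\mathcal D$. The coordinates of $g_n$ are independent, so $E|\mathbf Y_n-\bar y|^2\le CpT$. Thus $\mathbf Y_n$ lies in the ball with centre $\bar y$ and radius $\sqrt{pT\log\rho}$ with probability $1-o(1)$. This ball has volume at most $(2\pi e\,p\log\rho)^{T/2}$.

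Given $\mathcal D$, the decision regions for different values of $g_n$ are disjoint. Each conditional density of $\mathbf Y_n$ is at most $(2\pi)^{-T/2}(\det\Gamma)^{-1/2}$. By (14), the probability of identifying $g_n$ is therefore at most

$$o(1)+e^{-H}(e\rho^{1+\eta}\log\rho)^{T/2}\le o(1)+\exp\big[-H\{1-(1+\eta)(1-\epsilon)-o(1)\}\big]\to0.\qquad∎$$
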